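# On the Elimination of Infinitesimals and the P versus NP Problem over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Although an algorithm over an ordered field may use infinitesimal constants, such constants cannot make the quartic feasibility problem easy unless real constants do. Working in the Blum–Shub–Smale model with machine constants, we prove that if P ≠ NP over the reals, then P ≠ NP over every real closed field. Under the same hypothesis, NP over the reals contains a problem which is neither in P nor NP-complete. We also treat perturbations of the data. Suppose a search problem has discrete answers, each valid on a closed set of inputs and verifiable in polynomial time without constants. Then an instance with $n$ real entries can be solved with at most $n+1$ calls to a subroutine for generic instances.

**Keywords:** perturbation, degeneracy, real-number model, elimination of constants, NP-completeness.

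## 1. Introduction

An algorithm is often easier to design if it may use a symbol $\epsilon$ for an arbitrarily small positive quantity. The perturbation of Charnes [8] is the classical example. Megiddo and Chandrasekaran [14] showed that, for linear programs with rational data, the symbol can be replaced by a number computed in polynomial time. Linear programming itself now has strongly polynomial algorithms (see [17]). We ask how far the replacement principle extends in the real-number model of Blum, Shub and Smale [5].

An algorithm with finitely many symbolic quantities is a machine whose constants lie in a non-Archimedean ordered field. The elimination of such constants is the obstacle in two basic questions about the model (see Chapuis and Koiran [7]). Does "P = NP?" have the same answer over all real closed fields? If P ≠ NP over $\mathbb R$, are there problems of intermediate complexity, as Ladner [10] proved for Turing machines?

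The analogous questions for algebraically closed fields of characteristic zero have positive answers [4, 12]. In the ordered case, Michaux [15] showed that P = NP passes from $\mathbb R$ to its real closed extensions. Chapuis and Koiran [7] obtained the elimination needed for the converse in the cases of parallel polynomial time and of machines without multiplication. Intermediate problems were constructed by Ben-David, Meer and Michaux [3] under a hypothesis formally stronger than P ≠ NP, and by Meer [13] for machines with a restricted use of constants. To our knowledge, both questions have remained open for the full model.

In Section 3 we prove that P = NP over any real closed field implies P = NP over $\mathbb R$. This settles the second question. The proof also settles the first for all real closed fields containing the computable reals. The main new device is a way to store in two real constants an infinite sequence of roots of easily computed polynomials, so that each can be recovered to exponentially many digits in polynomial time.

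In Section 4 we consider an $\epsilon$ which is added to real data. The size of the input then gives no valid value for $\epsilon$, and the cost of symbolic schemes such as [9] grows with the degrees of the tests, which may be exponential. For search problems with discrete, efficiently verifiable answers that are valid on closed sets, we show that a suitable $\epsilon$ can be found adaptively.

## 2. Preliminaries

A *program* is a machine in the sense of [5] whose constants, other than 0 and 1, are left as $k$ parameters. It performs arithmetic operations and three-way sign tests at unit cost. Over an ordered field $K$, we write $M(c,x)$ for the run of $M$ with parameters $c\in K^k$ on an input $x\in K^n$, whose *size* is $n$. The program is *constant-free* if $k=0$. The classes P and NP over $K$, and the reductions between problems, allow arbitrary parameters from $K$.

A polynomial-time program carries a clock, so its time bound holds for all values of the parameters. Programs with discrete output are assumed to be division-free. This is achieved by storing numerators and denominators, with a default output upon division by zero.

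For a polynomial $f$ with integer coefficients, let $\|f\|$ be the sum of their absolute values. Let $\tau(f)$ be the least number of additions, subtractions and multiplications which produce $f$ from the variables and 1. We say that $f$ has *level* $s$ if
$$\deg f\le 2^s\qquad\text{and}\qquad \|f\|\le 2^{2^s}.$$
By induction, $\tau(f)\le s$ implies that $f$ has level $s$. Along a path of length $T$ of a division-free program, each tested number is the value at $(c,x)$ of a *test polynomial* $g$ with $\tau(g)=O(T)$. Vectors are measured in the maximum norm $|\cdot|$. Denote
$$E(m)=2^{-2^m}.$$
This number is computed from $1/2$ by $m$ squarings.

Let $F$ be the *quartic feasibility problem*: given the coefficients of a multivariate polynomial of degree at most four, decide whether it has a zero. We use the following known facts.

**(a)** Over every real closed field $K$, the problem $F$ is NP-complete [4, 5]. The reduction is uniform in the parameters. For every polynomial-time decision program $V$, a constant-free polynomial-time program maps $(c,x,1^m)$ to an instance which is in $F$ if and only if $V(c,(x,y))$ accepts for some $y\in K^m$.

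**(b)** (Tarski; see [2].) Every first-order formula in the language of ordered rings can be effectively converted into a quantifier-free formula which is equivalent to it over all real closed fields.

**(c)** Let $f\in\mathbb Z[t]$ be nonzero and of level $s\ge1$. By Cauchy's bound, every nonzero root $\alpha$ satisfies $E(s)\le|\alpha|\le 1/E(s)$. Distinct complex roots are at distance at least $E(2s+1)$. The latter follows from Mahler's inequality [11] applied to the squarefree part of $f$, which gives the bound $(d\|f\|)^{-d}$ with $d=2^s$.

**(d)** Suppose a formula has a fixed number of quantifier blocks, at most $N$ variables, and at most $2^N$ polynomials, all of level $N$. Then it has a quantifier-free equivalent with at most $2^{N'}$ polynomials of level $N'$, where $N'$ is polynomial in $N$ [2, Chapter 14]. This fact is needed only in Section 4.

For a polynomial-time decision program $M$ with $k$ parameters, denote
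$$S_n=S_n(M)=\{c\in\mathbb R^k:\ M(c,\cdot)\text{ decides }F\text{ on all inputs of size at most }n\}.$$
These sets decrease with $n$, and each is defined by a first-order formula with integer coefficients. We call $M$ *admissible* if every $S_n$ is nonempty. In the notation of [7, 15], an admissible program exists exactly when $F\in\mathrm P/\mathrm{const}$. The difficulty is that $\bigcap_n S_n$ may be empty, as it is for the intervals $(0,1/n)$.

## 3. The elimination and its consequences

We first make room for approximation. The removal of algebraic constants used here is standard (see [4, 7]).

**Proposition 3.1.** *If there is an admissible program, then there is one for which every $S_n$ has a nonempty interior.*

*Proof:* Let $M$ be admissible. By the compactness theorem, some point $c$ over some real closed field $K$ satisfies the formulas defining all the sets $S_n(M)$. Thus $M(c,\cdot)$ decides $F$ over $K$. Write $\mathbb Q(c)=\mathbb Q(u)(\theta)$, where the coordinates of $u$ are algebraically independent over $\mathbb Q$, and $\theta$ has a minimal polynomial $p$ of degree $e$ over $\mathbb Q(u)$.

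A program $M'$ with parameters $u$ can simulate $M(c,\cdot)$. It represents each number in the form $a_0+a_1\theta+\dots+a_{e-1}\theta^{e-1}$ with $a_i\in K$, and reduces products modulo $p$. The coefficients of $p$, and those representing $c$, are fixed rational functions of $u$. The element $\theta$ has a fixed position among the ordered roots of $p$ in $K$. Hence, by (b), the sign of a represented number is given by fixed quantifier-free formulas in the $a_i$ and the coefficients of $p$. Each step of $M$ therefore costs a bounded number of steps, and $M'(u,\cdot)$ decides $F$ over $K$.

Suppose $S_n(M')$ has an empty interior. By (b), it lies in the zero set of a nonzero integer polynomial. This inclusion is a first-order sentence, so it also holds over $K$, contrary to the independence of $u$. If $u$ has no coordinates, then $M'$ is correct over $\mathbb R$ by (b), and we give it one unused parameter. ∎

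**Remark 3.2.** It does not suffice to make the parameters small. With two parameters, nothing evident prevents $S_n$ from being a thin horn
$$0<\epsilon<\epsilon_n,\qquad |\eta-h_n(\epsilon)|<\epsilon^{d_n},$$
where $h_n$ is a polynomial with exponentially many terms. We would then need exponentially many correct digits of $\eta$, and new digits for each $n$. The next three propositions deal with this difficulty.

Call a real sequence $(\alpha_j)$ *definable* if $\alpha_j$ is the unique real $t$ satisfying
$$Q_1y_1\cdots Q_by_b\ \big[V\text{ accepts }(1^j,t,y_1,\dots,y_b)\big].$$
Here $Q_1,\dots,Q_b$ are fixed quantifiers, the $y_i$ are real vectors of length polynomial in $j$, and $V$ is a fixed constant-free polynomial-time program. By (b), the $\alpha_j$ are then algebraic and can be listed by a Turing machine.

Call $(\alpha_j)$ *short* if $\alpha_j$ is a root of a nonzero $f_j\in\mathbb Z[t]$, where $\tau(f_j)$ is bounded by a polynomial in $j$. The next proof uses the familiar generic-path argument (see [4]).

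**Proposition 3.3.** *If there is an admissible program, then every definable sequence is short.*

*Proof:* Take $M$ as in Proposition 3.1. An innermost existential quantifier can be removed by applying the reduction (a) and then $M(u,\cdot)$. A universal quantifier is treated by complementation. The result is again a polynomial-time program with parameters $u$. Since (a) is valid for all parameter values, the step can be repeated.

After $b$ steps we obtain a polynomial-time program $W$. Let $N=N(j)$ bound the sizes of the instances of $F$ arising in these steps. For every $u\in S_N$, the run $W(u,(1^j,t))$ accepts if and only if $t=\alpha_j$.

Since $S_N$ has an interior point, we can choose $u\in S_N$ with algebraically independent coordinates. Consider the path taken for $t=\alpha_j$. Some nonzero test polynomial $g(U,t)$ on this path vanishes at $(u,\alpha_j)$. Otherwise, all $t$ near $\alpha_j$ would take the same path and be accepted.

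As $\alpha_j$ is algebraic, the coordinates of $u$ remain independent over $\mathbb Q(\alpha_j)$. Therefore
$$g(U,\alpha_j)=0\quad\text{identically in }U.$$
On the other hand, $g$ is nonzero and has degree at most $2^{\tau(g)}$. So there is a point $a\in\{0,1,\dots,2^{\tau(g)}\}^k$ such that $f_j(t)=g(a,t)$ is a nonzero polynomial. We have $f_j(\alpha_j)=0$. Computing $a$ from its binary digits gives $\tau(f_j)=O(k\,\tau(g)+k)$, which is polynomial in $j$. ∎

The root may have an exponentially large multiplicity, so we use Schröder's classical modification of Newton's method. Newton's method was used to approximate fixed algebraic machine constants in [1].

**Proposition 3.4.** *Let $\alpha$ be a real root of multiplicity $\mu$ of a nonzero $f\in\mathbb Z[t]$. Suppose we are given $\mu$, a computation of $f$ with at most $s$ operations $(s\ge1)$, and a real number within $E(2s+2)$ of $\alpha$. Then for every $m\geq 1$, a number within $E(m)$ of $\alpha$ can be computed in $O(sm)$ arithmetic operations and tests.*

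*Proof:* Put $d=2^s$ and $\sigma=E(2s+1)$, so that $8d\sigma\le1$. Suppose $e=t-\alpha$ satisfies $|e|\le\sigma^2$. If $f(t)=0$, then $t=\alpha$ by (c), and we stop. Otherwise, summing over the other roots and using (c),
$$\frac{f'(t)}{f(t)}=\frac{\mu}{e}+h,\qquad |h|\le\frac{2d}{\sigma}.$$
Thus $|eh|\le1/2$ and $f'(t)\ne0$. The point $t'=t-\mu f(t)/f'(t)$ satisfies
$$|t'-\alpha|=\left|\frac{e^2h}{\mu+eh}\right|\le\kappa e^2,\qquad\text{where }\kappa=\frac{4d}{\sigma}.$$
Initially $\kappa|e|\le 4d\sigma\le1/2$. Hence the error decreases in each iteration, and after $m$ iterations $\kappa|e|\le E(m)$. Both $f$ and $f'$ are evaluated in $O(s)$ operations, by differentiating the given computation step by step. ∎

**Proposition 3.5.** *For every short sequence $(\alpha_j)$ there is a machine with two real constants which, given $j$ and $m$, computes a number within $E(m)$ of $\alpha_j$ in time polynomial in $j+m$. If the sequence is also definable, the constants can be chosen computable.*

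*Proof:* Let $s_j\geq\tau(f_j)$, where $s_j$ is a strictly increasing polynomial in $j$ with positive integer values. Let $\mu_j\le2^{s_j}$ be the multiplicity of $\alpha_j$ in $f_j$. Write the computations of the $f_j$ and the numbers $\mu_j$, in the order of $j$, as a self-delimiting binary sequence $b_1b_2\cdots$. The first constant is $\sum_i b_i3^{-i}$. Its digits are read by multiplying by 3, comparing with 1 and subtracting. The data for the first $j$ indices are thus available in polynomial time.

Denote
$$\rho_j=E(2s_j+2),\qquad \beta_j=\rho_{j+1}^3,\qquad z_j=\alpha_j+\sum_{i>j}\beta_j\beta_{j+1}\cdots\beta_{i-1}\,\alpha_i .$$
By (c), $|\alpha_i|\le1/\rho_i$, so the term with index $i$ has absolute value at most $\rho_i^2$. Since $\rho_{i+1}\le\rho_i^4$, the series converges, and
$$|z_j-\alpha_j|\le\tfrac12\rho_j,\qquad z_{j+1}=\frac{z_j-\alpha_j}{\beta_j}.$$
The second constant is $z_1$.

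Given $j$ and $m$, put $\eta=E(m+2s_j+j+4)$. Then $\eta\le E(m)$ and $\eta\le\rho_j^{4j}$. Start with $\hat z_1=z_1$. For $i=1,\dots,j$, apply Proposition 3.4 to $f_i$ with the starting point $\hat z_i$, obtaining $\hat\alpha_i$ within $\eta$ of $\alpha_i$. If $i<j$, set
$$\hat z_{i+1}=\frac{\hat z_i-\hat\alpha_i}{\beta_i}.$$

We have to verify that each starting point is close enough. Let $e_i=|\hat z_i-z_i|$, so that $e_1=0$. If stage $i<j$ is valid, then $e_{i+1}\le(e_i+\eta)/\beta_i$, where $\beta_i\ge\rho_j^3$. By induction, for $i\le j$,
$$e_i\le(i-1)\,\eta\,\rho_j^{-3(i-1)}\le j\rho_j^{\,j+3}\le\tfrac12\rho_j\le\tfrac12\rho_i .$$
Hence $|\hat z_i-\alpha_i|\le\rho_i$, as Proposition 3.4 requires. The output is $\hat\alpha_j$. There are $j$ stages, each of cost polynomial in $j+m$.

If the sequence is definable, a Turing machine can find suitable $f_j$ and $\mu_j$ by exhaustive search, using (b). Both series converge at known rates, so their sums are computable. ∎

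**Proposition 3.6.** *If there is an admissible program, then $F$ is decided over $\mathbb R$ in polynomial time by a machine with computable constants.*

*Proof:* Take $M$ as in Proposition 3.1. Let $C_n$ be the set of pairs $(r,a)\in\mathbb R\times\mathbb R^k$ such that
$$0<r\le1,\qquad r|a|\le1,\qquad \{u:|u-a|<r\}\subseteq S_n .$$
This set is nonempty. For each $r_0>0$, its part with $r\ge r_0$ is bounded. That part is also closed, because a point of the limiting open cube lies in all but finitely many cubes of a convergent sequence. Thus $C_n$ has a lexicographically largest element $(r_n,a_n)$.

The condition $u\in S_n$ says that, for every instance $x$ of size at most $n$, the run $M(u,x)$ accepts if and only if the polynomial $x$ has a zero. It can be written with a fixed number of quantifier blocks of polynomial length. The remaining test is constant-free, since $u$ is now part of the input. The same is therefore true of membership in $C_n$, and of being its lexicographically largest element. It follows that each of the $k+1$ coordinates of $(r_n,a_n)$ forms a definable sequence.

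By Proposition 3.3, these sequences are short. In particular, (c) gives $r_n\ge E(s(n))$ for some polynomial $s$. On an input $x$ of size $n$, apply Proposition 3.5 to each coordinate of $a_n$, and compute $u$ with
$$|u-a_n|\le E(s(n)+1)<r_n .$$
Then $u\in S_n$, so $M(u,x)$ gives the correct answer. The procedure runs in polynomial time and uses $2k$ computable constants. ∎

The following adaptation of Ladner's argument is essentially due to Ben-David, Meer and Michaux [3]. We include a proof for completeness.

**Proposition 3.7.** *If there is no admissible program, then some problem in NP over $\mathbb R$ is neither in P nor NP-complete, even under polynomial-time Turing reductions.*

*Proof:* Enumerate effectively the clocked polynomial-time oracle programs as $M_0,M_1,\dots$. This is possible because their constants are left as parameters. For $A\subseteq\mathbb N$, let $F_A$ consist of the members of $F$ whose size is in $A$. Consider two families of statements.

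- $\Phi(2i,n)$: for every $c$, the program $M_i(c,\cdot)$ with the empty oracle disagrees with $F_A$ on some input of size at most $n$.
- $\Phi(2i+1,n)$: for every $c$, the program $M_i(c,\cdot)$ with oracle $F_A$ disagrees with $F$ on some input of size at most $n$.

Each is a first-order sentence which can be written down from a finite initial segment of $A$, and then decided by (b).

We define a function $g$ recursively, with $g(0)=0$, and let $A=\{m:g(m)\text{ is even}\}$. Given $g(0),\dots,g(m)$, spend $m$ Turing steps deciding $\Phi(g(m),n)$ for $n=1,2,\dots$. Abandon the search if it requires a value of $g$ not yet defined. Put $g(m+1)=g(m)+1$ if a true statement is found, and $g(m+1)=g(m)$ otherwise. Then $g(m)$ is computable in time polynomial in $m$, so $F_A$ is in NP.

Suppose $g$ is eventually equal to $v$. Then every $\Phi(v,n)$ is false, since a true one would eventually be found. If $v=2i$, then $A$ is cofinite. Treating the finitely many remaining sizes by quantifier-free formulas turns $M_i$ into an admissible program. If $v=2i+1$, then $A$ is finite. The oracle can be replaced by finitely many quantifier-free formulas, and again $M_i$ becomes admissible.

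Both cases contradict the assumption, so $g$ is unbounded. Thus for every $v$ some $\Phi(v,n)$ is true. This says that $F_A$ is not in P and that $F$ does not reduce to $F_A$. ∎

We can now state the main results.

**Theorem 3.8.** *The following are equivalent.*

(i) *P = NP over some real closed field.*

(ii) *There is an admissible program.*

(iii) *P = NP over every real closed field containing the computable real numbers.*

(iv) *P = NP over $\mathbb R$.*

*Proof:* Under (i), some polynomial-time $M(c,\cdot)$ decides $F$ over a real closed field. For each $n$, the sentence asserting that $S_n(M)$ is nonempty holds in that field. By (b) it holds in $\mathbb R$, which gives (ii).

Under (ii), take the machine of Proposition 3.6. By (b), its correctness for each size is equivalent to a quantifier-free statement about its constants. The computable reals form a real closed field and so have a unique ordering. These statements therefore hold in every real closed field containing them, and (iii) follows from (a). Clearly (iii) implies (iv), and (iv) implies (i). ∎

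**Theorem 3.9.** *If P ≠ NP over $\mathbb R$, then P ≠ NP over every real closed field. Moreover, NP over $\mathbb R$ then contains a problem which is neither in P nor NP-complete under polynomial-time Turing reductions.*

*Proof:* By Theorem 3.8, both (i) and (ii) fail. Apply Proposition 3.7. ∎

**Remark 3.10.** The new constants need not be algebraic. We do not prove that P = NP over $\mathbb R$ implies P = NP over the real algebraic numbers. Also, Proposition 3.3 relies on the completeness of $F$, so we do not obtain the equality $\mathrm P/\mathrm{const}=\mathrm P$ for arbitrary problems.

## 4. Perturbation of the data

A *closed search problem* specifies, for each $n$, closed sets $X_y\subseteq\mathbb R^n$ indexed by the binary strings $y$ of some length polynomial in $n$. We require that a constant-free polynomial-time program $V$ decide whether $x\in X_y$. Given $x$, the task is to find a $y$ with $x\in X_y$.

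A point is *$s$-generic* if no nonzero integer polynomial of level $s$ vanishes at it. For a suitable polynomial $s=s(n)$, this implies the usual nondegeneracy assumptions, such as the nonvanishing of all minors of an input matrix.

An *$s$-quotient at $x$* is a number $|g(x)/h(x)|$, where $g$ and $h$ have level $s$ and do not vanish at $x$. We first show that $n$ real numbers give rise to at most $n$ widely separated small quotients. This is a quantitative form of the bound on the rank of a valuation by the transcendence degree. A related lemma for linear forms is due to Goemans (see [16]).

**Proposition 4.1.** *There is a polynomial $q=q(n,s)\ge1$ such that no $x\in\mathbb R^n$ has $s$-quotients $v_0,\dots,v_n$ with*
$$v_0\le E(q),\qquad v_i\le v_{i-1}^{2^q}\quad(i=1,\dots,n).$$

*Proof:* Suppose $v_i=|g_i(x)/h_i(x)|$ are such quotients. Denote
$$\lambda=(n+1)2^{s+1},\qquad L=2\lambda^n,\qquad U=L^{n+1},\qquad H=2^{\lambda L}.$$
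Choose the polynomial $q$ so that $2^q\ge L$ and $E(q)<1/(U^2H)$. Consider the $U$ polynomials
$$P_\nu=\prod_{i=0}^n g_i^{\nu_i}h_i^{L-\nu_i},\qquad \nu\in\{0,\dots,L-1\}^{n+1}.$$
Their degrees are less than $\lambda L$ and their norms are at most $H$. Together they involve at most $(\lambda L)^n=U/2$ monomials.

By Siegel's lemma [6, Section 2.9], a system of at most $U/2$ homogeneous linear equations in $U$ unknowns, with integer coefficients bounded by $H$, has a nonzero integer solution bounded by $UH$. Hence $\sum a_\nu P_\nu=0$ for some integers $|a_\nu|\le UH$, not all zero. Evaluating at $x$ and dividing by $\prod_i h_i(x)^L$ gives
$$\sum_\nu\pm a_\nu v^\nu=0 .$$

Let $i$ be the last index at which $\nu$ and $\nu'$ differ, and suppose $\nu'_i>\nu_i$. Since $v_l^{L-1}\ge v_{l+1}/v_l$, we have
$$\frac{v^{\nu'}}{v^\nu}\le\frac{v_i}{\prod_{l<i}v_l^{L-1}}\le v_0<\frac1{U^2H}.$$
Thus the term with the largest monomial among those with $a_\nu\neq0$ exceeds all the other terms together, a contradiction. ∎

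The next proposition is an effective Łojasiewicz inequality, obtained in the usual way from (d).

**Proposition 4.2.** *For every closed search problem there is a polynomial $p=p(n)\geq 1$ with the following property. Suppose $x\notin X_y$, $0<\gamma\le1/2$ and $\gamma|x|\le1$. If every nonzero number tested by $V$ on $(x,y)$ has absolute value at least $\gamma$, then the distance from $x$ to $X_y$ is at least $\gamma^{2^p}$.*

*Proof:* Fix $y$ and the path of $V$ on $(x,y)$. For $0<t\le1/2$, let $Z_t$ be the set of points $x'$ which take this path, satisfy $t|x'|\le1$, and have all their nonzero tested numbers at least $t$ in absolute value. This set is compact and disjoint from the closed set $X_y$. Therefore
$$\varphi(t)=\min\{1,\operatorname{dist}(Z_t,X_y)\}$$
is positive and nondecreasing. If either set is empty, we take $\varphi(t)=1$.

The program $V$ has at most exponentially many paths, so (d) applies to the graph of $\varphi$. The graph has an empty interior, and hence the product of the nonzero polynomials describing it vanishes on it. We obtain a nonzero polynomial $P$, of level $w$ polynomial in $n$, with $P(t,\varphi(t))=0$. Dividing by a power of the second variable, we may assume that $P(t,0)$ is not identically zero.

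Put $d=2^w$, $H=2^d$ and $t=\gamma/H$. The lowest term of $P(t,0)$ dominates the others, so
$$\tfrac12t^d\le|P(t,0)|=|P(t,0)-P(t,\varphi(t))|\le H\varphi(t).$$
Since $1/H\ge\gamma^d$, it follows that $\varphi(\gamma)\ge\varphi(t)\ge\gamma^{(d+1)^2}$. As $x\in Z_\gamma$, we may take $p=2w+2$. ∎

Let $D=2^{s+1}$. We use the perturbation of Charnes with more widely spaced exponents:
$$x(\epsilon)=x+(\epsilon,\epsilon^D,\dots,\epsilon^{D^{n-1}}).$$

**Proposition 4.3.** *If $0<\epsilon\le D^{-2n}$ and $x(\epsilon)$ is not $s$-generic, then some $(s+1)$-quotient $v$ at $x$ satisfies $\epsilon^{D^n}\le v\le\epsilon^{1/2}$.*

*Proof:* Let $g\ne0$ have level $s$ and vanish at $x(\epsilon)$. In the expansion $g(X+Z)=\sum g_\nu(X)Z^\nu$, the integer polynomials $g_\nu$ have level $s+1$, and they do not all vanish at $x$. We have
$$\sum_\nu g_\nu(x)\,\epsilon^{e(\nu)}=0,\qquad e(\nu)=\sum_i\nu_iD^{i-1},$$
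where the exponents are distinct integers in $[0,D^n)$. The two terms of largest absolute value are therefore nonzero and within a factor $D^n$ of each other. Name their indices so that $e=e(\nu')-e(\nu)>0$. Then $v=|g_\nu(x)/g_{\nu'}(x)|$ lies between $D^{-n}\epsilon^e$ and $D^n\epsilon^e$. The claim follows from $1\le e\le D^n-1$. ∎

**Theorem 4.4.** *Suppose a subroutine for a closed search problem always returns a string of the required length, and returns a solution whenever its input is $s$-generic. Then, given $s$, every instance $x\in\mathbb R^n$ can be solved with at most $n+1$ calls to the subroutine. The remaining computation is deterministic, constant-free, and polynomial in $n+s$.*

*Proof:* Let $s'\ge s+1$ be a polynomial bound which is also a level for all test polynomials of $V$. Put $q=q(n,s')$ and $Q=p+q+2n(s+1)$. Start with $\beta=1/(2+\sum_i x_i^2)$, and repeat the following steps.

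1. Compute $\epsilon=\beta^{2^Q}$ by repeated squaring. Call the subroutine on $x(\epsilon)$, obtaining $y$.
2. Run $V$ on $(x,y)$. If it accepts, output $y$.
3. Otherwise, let $\delta$ be the least nonzero absolute value tested in this run, or 1 if there is none. Replace $\beta$ by $\beta'=\min\{\delta,\epsilon^{D^n}\}$.

Throughout, $0<\beta\le1/2$, $\beta|x|\le1$ and $\epsilon\le D^{-2n}$. We claim that each unsuccessful round yields an $s'$-quotient $v$ at $x$ with
$$\beta'\le v\le\beta^{2^q}.$$
If $x(\epsilon)$ is not $s$-generic, this follows from Proposition 4.3. Otherwise $x(\epsilon)\in X_y$, so $x$ is within distance $\epsilon$ of $X_y$. Proposition 4.2, with $\gamma=\min\{\beta,\delta\}$, gives $\gamma^{2^p}\le\beta^{2^Q}$. Hence $\gamma\le\beta^{2^q}<\beta$, so $\gamma=\delta$, and we take $v=\delta$.

Thus $n+1$ unsuccessful rounds would produce a sequence excluded by Proposition 4.1. Apart from its call, each round takes polynomially many operations. ∎

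**Corollary 4.5.** *If a constant-free polynomial-time program solves a closed search problem on a dense subset of each $\mathbb R^n$, then another such program solves it on all inputs.*

*Proof:* We may assume that the program tests its output bits, so that its path determines its output. Its test polynomials have level $s$ for some polynomial $s(n)$. If $x$ is $s$-generic, a whole neighborhood of $x$ takes the same path and receives the same output $y$. The closed set $X_y$ contains a dense subset of this neighborhood, and hence contains $x$. Theorem 4.4 now applies. ∎

**Remark 4.6.** The dense set may be the set of rational inputs, or the complement of any set of measure zero. No description of the exceptional inputs is needed, and the degrees of the tests may be exponential.
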